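# SPARSE REPRESENTATION IN WHITE NOISE NEAR THE COHERENCE THRESHOLD: THE MINIMAX ERROR AND LOWER BOUNDS FOR SMOOTHED $\ell^0$ MAXIMIZERS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

For a $k$-sparse representation over $m$ atoms of coherence $M$, the squared error bound of Robust-SL0 carries a factor $1/\Delta$, where $\Delta=1-(2k-1)M>0$. We determine how much of this factor is necessary in white Gaussian noise of variance $\sigma_n^2$. For $m\ge4k^2$, the minimax mean squared error on the worst dictionary has order $\sigma_n^2(k+1/\Delta)\log m$, so the singularity is only additive. Exact maximization of smoothed $\ell^0$ can miss this rate under every choice of tolerance and smoothing width, and so can every symmetric convex penalty. In particular, let $M=1/(2k)$, with $k$ large and $k^C\le m\le e^{ck}$ for suitable absolute constants. In units of $\sigma_n^2$, the minimax error is then of order $k\log m$. The worst-case squared errors at confidence 0.9 are of order $k^{3/2}\sqrt{\log m}$ for optimally tuned smoothed $\ell^0$, and $k^3\log m$ for the best symmetric convex penalty.

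**Index Terms**— Sparse representation, mutual coherence, smoothed $\ell^0$, minimax risk, basis pursuit

### 1. INTRODUCTION

A basic task in signal processing is to recover a sparse vector $s_0\in\mathbb R^m$ from $x=As_0+\mathbf n$, where $A\in\mathbb R^{n\times m}$ is a known dictionary and $\mathbf n$ is noise. Throughout, the atoms $a_i$ have unit norm and satisfy $|\langle a_i,a_j\rangle|\le M$ for $i\ne j$, where $M>0$. The vector $s_0$ has at most $k$ nonzero entries, $m\ge2k$, and
$$\Delta=1-(2k-1)M>0 .$$

Eftekhari et al. [1] introduced Robust-SL0, a noise-aware form of the smoothed $\ell^0$ method [2]. They proved that if $\|\mathbf n\|_2\le\epsilon$, its exact maximizers have error at most $2\epsilon/\sqrt\Delta$ as the smoothing vanishes. This equals the bound for $\ell^0$ minimization in [3], which was later refined in terms of sparse singular values [4]. For adversarial noise, the refined bound is optimal up to a constant [5].

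The experiments of [1], however, use white noise, $\mathbf n\sim\mathcal N(0,\sigma_n^2I)$, and here the known bounds leave a gap. Squared error of order $\sigma_n^2k\log m$ is attainable when $kM$ is below a sufficiently small constant [6]. On the whole range $\Delta>0$, the Dantzig selector attains $\sigma_n^2k\log m/\Delta^2$ [7, 8], and the standard prediction bound for best-subset least squares [9] gives $\sigma_n^2k\log m/\Delta$. The lower bounds of [8, 10] are at most of order $\sigma_n^2k\log(m/k)$ and do not diverge as $\Delta\to0$.

We close this gap and locate the penalized methods within it. Below, $c$ and $C$ denote positive absolute constants, which we have not tried to optimize.

- For $m\ge4k^2$, the worst-case minimax risk has order $\sigma_n^2(k+1/\Delta)\log m$ (Theorem 1). In particular, for $k\le1/(2M)$ every dictionary is as good as an orthonormal basis, up to a constant.
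- Suppose $k$ is large, $\Delta\le c/\sqrt{k\log m}$ and $(k/\Delta)^C\le m\le e^k$. On one explicit instance, with probability 0.9, all smoothed $\ell^0$ maximizers have squared error at least $c\sigma_n^2\sqrt{k\log m}/\Delta$ (Theorem 2). This order is attained when $\Delta\le1/k$.
- Suppose $k\ge2$, $\Delta\le1/40$ and $m\ge(k/\Delta)^C$. On another instance, with probability 0.9, all symmetric convex penalties give squared error at least $c\sigma_n^2k\log m/\Delta^2$ (Theorem 3). The Lasso attains this order.

The closest lower bounds for penalized methods that we know are [11], on local minima of separable penalties for ill-conditioned designs, and [12], on convex penalties. Both concern prediction error. Our bounds concern the coefficient error of global optimizers on incoherent dictionaries, and they allow the penalty to be tuned with knowledge of $s_0$ and $\mathbf n$.

Section 2 sets up the penalties. Section 3 defines a decoder, and Section 4 proves that it is minimax. Sections 5 and 6 give the two examples, and Section 7 concludes.

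### 2. SMOOTHED $\ell^0$ AND OTHER PENALTIES

With $F_\sigma(s)=\sum_ie^{-s_i^2/2\sigma^2}$, the problem analyzed in [1] is
$$Q_{\epsilon,\sigma}:\quad\max_sF_\sigma(s)\quad\text{s.t.}\quad\|As-x\|_2\le\epsilon .$$
By a solution of $Q_\epsilon$ we mean a limit point of maximizers as $\sigma\to0$.

To treat all tunings together, we call $\hat s$ *efficient* for a penalty $R$ if it minimizes $\|As-x\|_2$ among all $s$ with $R(s)\le R(\hat s)$. Every minimizer of $\|As-x\|_2^2+\lambda R(s)$ with $\lambda\ge0$ is efficient.

So is every minimizer of $R$ subject to $\|As-x\|_2\le\epsilon$, provided $R(ts)<R(s)$ for $s\neq0$ and $0\le t<1$. Indeed, a nonzero competitor with smaller residual could be shrunk slightly to lower $R$, and a zero competitor already has lower $R$. This covers $Q_{\epsilon,\sigma}$ and noise-aware basis pursuit.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $\beta=1+M$. Thus $\Delta=\beta-2kM$ and $2kM<\beta<2$. The Gram matrix is $G=\beta I-ME$, where $E_{ii}=1$ and $|E_{ij}|\le1$. Consequently,
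$$\|Ay\|^2\ge\beta\|y\|^2-M\|y\|_1^2\quad\text{for all }y. \tag{1}$$
For $|U|\le2k$, Gershgorin's theorem places the eigenvalues of $G_U=A_U^TA_U$ in $[\Delta,2]$. We denote the smallest by $\lambda_U$. By rescaling, all proofs take $\sigma_n=1$.

### 3. DECODING BY COMPARISON OF SUPPORTS

For $|U|\le2k$, let $\hat s_U\in\mathbb R^m$ be the least-squares fit of $x$ supported on $U$. The decoder looks for a support whose fit moves little when further atoms are admitted.

1. For every set $T$ of size $k$, compute $D(T)=\max_{|T'|=k}\|\hat s_{T\cup T'}-\hat s_T\|$.
2. Choose $\hat T$ minimizing $D$, and return $s^*=\hat s_{\hat T}$.

This adapts the comparison principle of Goldenshluger and Lepski [13]. It uses $k$ but not $\sigma_n$, and it requires exhaustive search.

Fix a set $S\supseteq\operatorname{supp}s_0$ of size $k$. Call $U$ an *extension* if $U\supseteq S$ and $|U|\le2k$. For an extension, $\hat s_U-s_0$ equals $A_U^+\mathbf n$ on $U$ and vanishes elsewhere. Put $\Gamma=\max_U\|A_U^+\mathbf n\|$, the maximum being over extensions. Then $D(S)\le2\Gamma$, and hence
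$$\|s^*-s_0\|\le\|\hat s_{\hat T}-\hat s_{\hat T\cup S}\|+\Gamma\le D(\hat T)+\Gamma\le3\Gamma. \tag{2}$$

### 4. STABILITY PROPERTIES IN WHITE NOISE

Two facts control $\Gamma$. Each extension has at most one ill-conditioned direction, and few extensions have one at all.

**Lemma 1:** If $|U|\le2k$, every eigenvalue of $G_U$ other than the smallest is at least $1/4$.

*Proof:* The squared eigenvalues of $E_U$ sum to at most $4k^2$, so its second largest eigenvalue is at most $\sqrt2k$. Finally, $\beta-\sqrt2kM\ge\beta(1-1/\sqrt2)>1/4$. ■

**Lemma 2:** For every $\lambda>0$, at most $(2m+1)^{1+504k\lambda}$ extensions satisfy $\lambda_U\le\lambda$.

*Proof:* There are at most $(m+1)^k$ extensions, so we may assume $\Delta\le\lambda<1/2$. Then $1/M\le4k$. Put $t=18k\lambda$.

We first attach a sign vector to each counted extension $U$. Choose a unit vector $v$ supported in $U$ with $\|Av\|^2\le\lambda$. By (1),
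$$M\|v\|_1^2\ge\beta-\lambda\ge2kM(1-\lambda),$$
so $\|v\|_1\ge\sqrt{2k}(1-\lambda)$. Choose $z\in\{0,\pm1\}^m$ with support exactly $U$ and $z_iv_i=|v_i|$. Then $\|z-\sqrt{2k}\,v\|^2\le4k\lambda$, and therefore
$$\|Az\|\le\sqrt{2k\lambda}+\sqrt{8k\lambda}=\sqrt t .$$
Distinct extensions give distinct vectors $z$, so it suffices to count these vectors.

Consider their restrictions to $S$. The identity
$$\|Az\|^2=|U|(\beta-M|U|)+M\sum_{i,j\in U}|z_iz_j-E_{ij}|$$
gives $\sum_{i,j\in S}|z_iz_j-E_{ij}|\le4kt$. If $z$ and $z'$ differ in $d$ positions of $S$, it follows that
$$4d(k-d)=\sum_{i,j\in S}|z_iz_j-z_i'z_j'|\le8kt .$$
Hence $\min(d,k-d)\le4t$. After replacing some vectors by their negatives, all restrictions lie within Hamming distance $4t$ of one of them. There are thus at most $(2m+1)^{4t}$ restrictions.

Now fix the restriction. Encode $z$ by $Z=\{(i,z_i):i\in U\setminus S\}$, a set of at most $k$ symbols from an alphabet of size $2m$. For two such vectors, let $w=|Z\triangle Z'|=\|z-z'\|_1\le2k$. Since $z-z'$ has integer entries, $\|z-z'\|^2\ge w$, and (1) yields
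$$4t\ge\|A(z-z')\|^2\ge Mw(2k-w).$$
Thus $\min(w,2k-w)\le16t$. Also $2k-w\ge2|Z\cap Z'|$, so $|Z\cap Z'|>8t$ forces $w\le16t$.

Label each $Z$ by one of its subsets of size $\min(|Z|,\lfloor8t\rfloor+1)$. There are at most $(2m+1)^{8t+1}$ labels. Sets with the same label differ in at most $16t$ symbols, so each label is used at most $(2m+1)^{16t}$ times. The total is at most $(2m+1)^{1+28t}$. ■

**Lemma 3:** Let $b$ be uniform on $\{1,\dots,r\}$ with $r\ge2$. Suppose we observe a sample of $\mathcal N(\mu e_b,I_r)$, where $\mu^2=\frac12\log r$. Every guess $\hat b$, even a randomized one, is wrong with probability at least $1/7$.

*Proof:* Let $P_0=\mathcal N(0,I_r)$. The likelihood ratio $dP_b/dP_0$ has second moment $e^{\mu^2}$. Two applications of the Cauchy–Schwarz inequality bound the success probability by
$$\frac1r\sum_b\sqrt{e^{\mu^2}P_0(\hat b=b)}\le\sqrt{e^{\mu^2}/r}\le2^{-1/4}<6/7.\qquad■$$

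Each of our examples has a *core* of at most $m/2$ atoms. The other atoms are orthogonal to the core and may form any dictionary of coherence at most $M$. If $m\ge2+2/M$, as in Theorems 2 and 3, they may form a regular simplex, which makes $A$ overcomplete in its span.

The *block dictionary* has a core of $r=\lfloor m/2k\rfloor$ blocks of $k$ atoms, acting by
$$(s_1,\dots,s_r)\mapsto\Big(Bs_1,\dots,Bs_r,\ \sqrt M\sum_b\mathbf 1^Ts_b\Big),\qquad B=\sqrt\beta\Big(I-\frac Jk\Big)+\sqrt\Delta\,\frac Jk. \tag{3}$$
Since $B^2=\beta I-2MJ$, the atoms have unit norm. Their inner products are $-M$ within a block and $M$ between blocks. The two-block case appears in [14].

**Theorem 1:** For every dictionary of coherence at most $M$ with $\Delta>0$, and every $k$-sparse $s_0$,
$$\mathbb E\|s^*-s_0\|^2\le C\sigma_n^2\Big(k+\frac1\Delta\Big)\log m .$$
Conversely, if $m\ge4k^2$, there is such a dictionary on which every decoder has mean squared error at least $c\sigma_n^2(k+1/\Delta)\log m$ for some $k$-sparse $s_0$.

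*Proof:* For standard normal variables $\xi_1,\xi_2,\dots$ with any dependence, put $W=\sup_j(\xi_j^2-4\log j)_+$. A union bound gives $P(W>u)\le\sum_jj^{-2}e^{-u/2}$, so $\mathbb EW<4$. In particular, $\mathbb E\|A^T\mathbf n\|_\infty^2\le4+4\log m$.

Let $\xi_U$ be the component of $\mathbf n$ along a left singular vector of $A_U$ for its smallest singular value. By Lemma 1,
$$\|A_U^+\mathbf n\|^2\le\frac{\xi_U^2}{\lambda_U}+16\|A_U^T\mathbf n\|^2\le\frac{\xi_U^2}{\lambda_U}+32k\|A^T\mathbf n\|_\infty^2 .$$
List the extensions by increasing $\lambda_U$. By Lemma 2, the position $j$ of $U$ satisfies $\log j\le(1+504k\lambda_U)\log(2m+1)$. With $W$ formed from this list,
$$\frac{\xi_U^2}{\lambda_U}\le\frac W\Delta+4\Big(\frac1\Delta+504k\Big)\log(2m+1)\quad\text{for all extensions }U.$$
Taking expectations and using (2) proves the upper bound.

For the converse, $m\ge4k^2$ gives $r\ge2$ and $\log r\ge\frac14\log m$. Put $\mu^2=\frac12\log r$.

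In the block dictionary, let $s_0$ equal $\mu\mathbf 1/\sqrt{k\Delta}$ on a uniformly random block and zero elsewhere. The last observation in (3) does not depend on which block is chosen, so the normalized block sums of $x$ are sufficient statistics. They follow the model of Lemma 3. The candidates for $s_0$ are at mutual distance $\mu\sqrt{2/\Delta}$. Rounding an estimate to the nearest candidate shows that its risk is at least $\mu^2/(14\Delta)$.

Next take an orthonormal core with $k$ groups of $r$ atoms. Put one coefficient $\mu$ at an independent uniform position in each group. The same argument in each group gives total risk at least $k\mu^2/14$. The worse of the two dictionaries proves the claim. ■

**Remark.** At $M=1/(2k)$ we have $\Delta=1/(2k)$, and $G_U$ can have condition number of order $k$. Even so, the risk is $O(\sigma_n^2k\log m)$. The full-range upper bounds recalled in Section 1 are larger by factors of order $k$ and $k^2$.

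### 5. A LOWER BOUND FOR SMOOTHED $\ell^0$

Call $R$ a *concave penalty* if $R(s)=\sum_i\phi(s_i^2)$, with $\phi$ concave and nondecreasing on $[0,\infty)$. A jump at zero is allowed. This class contains $m-F_\sigma$ for every $\sigma$, the $\ell^0$-norm, $\|s\|_p^p$ for $0<p\le2$, and the SCAD and minimax concave penalties.

On the block dictionary, such a penalty fits the fluctuations of the noise within the block it selects. It therefore prefers a wrong block in which the noise is slightly more spread out. The next two lemmas prepare this argument. We write $g^\downarrow$ for the decreasing rearrangement of $g$, and $\bar g$ for the mean of its entries.

**Lemma 4:** Let $\hat s$ be efficient for a concave penalty, and put $\rho=A^T(x-A\hat s)$. On the support of $\hat s$ we have $\rho_i=w_i\hat s_i$, where $w_i\ge0$ is a nonincreasing function of $|\hat s_i|$.

*Proof:* On the support, let $d_i$ be the right derivative of $\phi$ at $\hat s_i^2$. By concavity, $R(s)\le R(\hat s)$ whenever $\operatorname{supp}s\subseteq\operatorname{supp}\hat s$ and $\sum d_is_i^2\le\sum d_i\hat s_i^2$. So $\hat s$ minimizes the residual over this convex set. If all $d_i$ vanish, then $\rho$ vanishes on the support. Otherwise $s=0$ is strictly feasible, and the Lagrange conditions give $\rho_i=\eta d_i\hat s_i$ for some $\eta\ge0$. ■

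**Lemma 5:** Let $g,g'\sim\mathcal N(0,I_k)$ be independent. With probability tending to one as $k\to\infty$, the vector $g$ satisfies, for every $0<\delta\le0.1$,
$$P\Big(g_i'^\downarrow/g_i^\downarrow\ge1+\delta\ \text{for all }i,\ \ |\bar g'|\le6\sqrt{(\log k)/k}\ \Big|\ g\Big)\ge k^{-22}e^{-3\delta^2k}.$$

*Proof:* We use the following theorem of Groeneboom and Pyke [15]. Let $\hat F$ be the least concave majorant of the empirical distribution function of $N$ independent uniform points in $[0,1]$, and let $\hat f$ be its density. Then $\big(N\int_0^1(\hat f-1)^2-\log N\big)/\sqrt{3\log N}$ converges in law to $\mathcal N(0,1)$. In particular, $(\int\hat f^2)^N\le N^2$ with probability tending to one.

Fix such a sample $u_1<\dots<u_N$, and let $\mathcal D$ be the event that a second sorted sample satisfies $u_i'\le u_i$ for all $i$. The $i$th order statistic of a uniform sample is at most $i/(N+1)$ for all $i$ with probability $1/(N+1)$. This is because exactly one cyclic shift of its $N+1$ exchangeable spacings has that property.

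Since $\hat F(u_i)\ge i/N$, a sample drawn from $\hat f$ belongs to $\mathcal D$ with probability at least $1/(N+1)$. By Cauchy–Schwarz, a uniform sample does so with probability at least $(N+1)^{-2}N^{-2}$.

Apply this separately to the moduli of the positive and of the negative entries of $g$, transformed by their tail distribution function. With probability tending to one, both groups have at least $k/3$ entries. Also, outside an event of probability $(k+1)/k^2$, the number of positive entries takes a value of binomial probability at least $k^{-2}$.

Given such a $g$, the event that $g_i'^\downarrow/g_i^\downarrow\ge1$ for all $i$ has probability at least $k^{-2}k^{-4}k^{-4}=k^{-10}$. Requiring also $|\bar g'|\le5\sqrt{(\log k)/k}$ removes probability at most $k^{-12}$. This leaves a set $\mathcal E$ of probability at least $k^{-11}$.

The law $\mathcal N(0,(1+\delta)^2I)$ gives the same mass to $(1+\delta)\mathcal E$. Its likelihood ratio against $\mathcal N(0,I)$ has second moment
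$$\big(1-(2\delta+\delta^2)^2\big)^{-k/2}\le e^{3\delta^2k}.$$
Cauchy–Schwarz now gives $P(g'\in(1+\delta)\mathcal E\mid g)\ge k^{-22}e^{-3\delta^2k}$. ■

**Theorem 2:** There are absolute constants $c,C>0$ such that the following holds whenever
$$k\ge C,\qquad(k/\Delta)^C\le m\le e^k,\qquad0<\Delta\le c/\sqrt{k\log m}.$$
On the block dictionary there is a $k$-sparse $s_0$ for which, with probability at least 0.9, every vector $\hat s$ that is efficient for any concave penalty satisfies
$$\|\hat s-s_0\|^2\ge10^{-6}\,\sigma_n^2\,\frac{\sqrt{k\log m}}{\Delta}.$$
In particular, the bound holds simultaneously for all solutions of $Q_{\epsilon,\sigma}$ and $Q_\epsilon$, for all $\epsilon\ge0$ and $\sigma>0$.

*Proof:* Set
$$\delta=\frac1{10}\sqrt{\frac{\log m}k}\le0.1,\qquad\alpha^2=\frac{\delta}{1000\Delta}.$$
For small $c$ we have $\alpha\ge20\sqrt{\log m}$. Let $s_0$ equal $\alpha\mathbf 1$ on block 1 and zero elsewhere. Write $x_b,g_b\in\mathbb R^k$ for the parts of $x$ and $\mathbf n$ in the $b$th block of (3).

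*Step 1: The noise.* For large $C$, the following hold together with probability at least 0.9.

(a) All entries of the $g_b$, and all $\xi_i=\langle a_i,\mathbf n\rangle$, have modulus at most $2\sqrt{\log m}\le\alpha/10$.

(b) At least $0.3k$ entries of $g_1$ exceed $1/2$, and at least $0.3k$ are below $-1/2$. The positive entries and the negative entries each have mean modulus at least $1/2$. Also $|\bar g_1|\le\sqrt{(\log k)/k}$.

(c) At least $\sqrt m$ blocks $b\ne1$ are *rivals*, meaning that $g_{b,i}^\downarrow/g_{1,i}^\downarrow\ge1+\delta$ for all $i$ and $|\bar g_b-\bar g_1|\le\delta/4$.

Statements (a) and (b) follow from Gaussian tail bounds and the law of large numbers. For (c), note that $7\sqrt{(\log k)/k}\le\delta/4$ because $m\ge k^C$. Given a typical $g_1$, Lemma 5 shows that the other blocks are rivals independently, each with probability at least $k^{-22}m^{-0.03}$. The expected number exceeds $2\sqrt m$, so Chebyshev's inequality gives (c).

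The rest of the proof is deterministic. Suppose $\hat s$ is efficient and $h=\hat s-s_0$ satisfies $\|h\|\le\alpha\sqrt k/10$. Since $k\alpha^2/100$ is the asserted bound, it suffices to reach a contradiction. Let $\hat s_b$ be the $b$th block of $\hat s$, and put $v=\hat s_1$.

*Step 2: Rearrangement.* Put $y_b=Bx_b$. Permuting blocks, or entries within a block, preserves the penalty. The only term of the squared residual that can change is $-2\sum_b\langle y_b,\hat s_b\rangle$. Efficiency therefore forces each $\hat s_b$ to be ordered like $y_b$, and hence like $g_b$. Exchanging blocks 1 and $b$, with their entries aligned, gives
$$\langle y_b^\downarrow-y_1^\downarrow,v^\downarrow\rangle\le\langle y_b^\downarrow-y_1^\downarrow,\hat s_b^\downarrow\rangle. \tag{4}$$

*Step 3: The entries of $v$ are spread out.* Let $H_b$ be the sum of $h$ over block $b$, and let $H=\sum_bH_b$. For $i$ in block $b$,
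$$\rho_i=\xi_i-\beta h_i+2MH_b-MH .$$
Moreover $|H_b|\le k\alpha/10$, so $2M|H_b|\le\alpha/5$.

We claim that $-MH\le\alpha/2$. Otherwise, a negative coefficient in a block $b\ne1$ would have $\rho_i>0$, contrary to Lemma 4. All those coefficients would then be nonnegative, giving $-MH\le-MH_1\le\alpha/10$, a contradiction.

For $i$ in block 1 we therefore have
$$\theta_i:=\rho_i+\beta v_i=\xi_i+\beta\alpha+2MH_1-MH\le3\alpha .$$
Suppose $v_i\ge v_j\ge\alpha/2$. By Lemma 4, $\theta_i=(\beta+w_i)v_i$ and $\beta+w_i\le\beta+w_j=\theta_j/v_j\le6$. Hence
$$\sqrt\beta\,(g_{1,i}-g_{1,j})=\theta_i-\theta_j\le6(v_i-v_j).$$
At most $k/25$ entries of $v$ are below $\alpha/2$. By (b), the remaining indices contain at least $k/4$ disjoint pairs with $g_{1,i}-g_{1,j}\ge1$. Each such pair has $v_i-v_j\ge1/6$. Thus
$$\|v-v_*\mathbf 1\|_1\ge k/24\quad\text{for every real }v_*. \tag{5}$$

*Step 4: A rival fits better.* By (c), some rival $b$ has $\|\hat s_b\|\le m^{-1/4}\|h\|$. Put $d=g_b^\downarrow-g_1^\downarrow$. From (3),
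$$y_b^\downarrow-y_1^\downarrow=\sqrt\beta\,(d-\bar d\mathbf 1)+(\sqrt\Delta\,\bar d-\Delta\alpha)\mathbf 1 .$$
Each $d_i$ has the sign of $g_{1,i}^\downarrow$ and modulus at least $\delta|g_{1,i}^\downarrow|$.

Choose $v_*$ between the two entries of $v^\downarrow$ at which $g_1^\downarrow$ changes sign. Then $(v_i^\downarrow-v_*)g_{1,i}^\downarrow\ge0$ for all $i$. Within each sign class, $|v_i^\downarrow-v_*|$ is ordered like $|g_{1,i}^\downarrow|$. Chebyshev's sum inequality on each class, together with (b) and (5), gives
$$\langle d-\bar d\mathbf 1,v^\downarrow\rangle=\langle d-\bar d\mathbf 1,v^\downarrow-v_*\mathbf 1\rangle\ge\Big(\frac\delta2-\frac\delta4\Big)\|v-v_*\mathbf 1\|_1\ge\frac{\delta k}{96}.$$
Since $|\mathbf 1^Tv|\le1.1k\alpha$ and $\sqrt\Delta\,\alpha\le0.01$,
$$\big|(\sqrt\Delta\,\bar d-\Delta\alpha)\mathbf 1^Tv\big|\le1.1k\Big(\frac\delta{400}+\frac\delta{1000}\Big)<0.004\,\delta k .$$
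The left side of (4) therefore exceeds $0.006\,\delta k$.

By (a), $\|y_b^\downarrow-y_1^\downarrow\|\le7\sqrt{k\log m}=70\,\delta k$. Also $\|h\|\le\sqrt{k/\Delta}/1000$. The right side of (4) is thus at most
$$0.07\,\delta k\,\sqrt{k/\Delta}\;m^{-1/4}<0.006\,\delta k$$
for large $C$. This contradicts (4).

The bound does not depend on $\sigma$, so it passes to the limit points that define $Q_\epsilon$. ■

To see that Theorem 2 is sharp, let $\epsilon$ be the least residual attainable with $k$ atoms. Then the maximum of $F_\sigma$ is at least $m-k$, so every solution of $Q_\epsilon$ is $k$-sparse. It is therefore a best-subset least-squares fit.

**Proposition 1:** Suppose $k\ge2$, $0<\Delta\le1/k$ and $m\le e^k$. For every dictionary of coherence at most $M$ and every $k$-sparse $s_0$, the best-subset fit has squared error at most $C\sigma_n^2\sqrt{k\log m}/\Delta$ with probability at least 0.9.

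*Proof:* Write $L=\log m$. For $|T|=k$, let $\lambda(T)=\lambda_{S\cup T}$, and let $P_T$ project onto the span of $A_T$. By (1), $\lambda(T)\ge M|S\cap T|$, so $|S\cap T|\le4k\lambda(T)$.

List the sets $T$ by increasing $\lambda(T)$, and put $u_T=5+2\log j$ for the set in position $j$. Since $T$ is determined by $S\cup T$ and $S\cap T$, Lemma 2 gives $u_T\le C(1+k\lambda(T))L$.

Each of the events $\chi_k^2\ge k+2\sqrt{ku}+2u$ and $\chi_k^2\le k-2\sqrt{ku}$ has probability at most $e^{-u}$ [16]. Put $f_T=(I-P_T)As_0$. A union bound shows that, with probability at least 0.9, we have $\|P_S\mathbf n\|^2\ge k-2\sqrt{5k}$ and, for all $T$,
$$\|P_T\mathbf n\|^2\le k+2\sqrt{ku_T}+2u_T,\qquad|\langle\mathbf n,f_T\rangle|\le\sqrt{2u_T}\,\|f_T\| .$$
The best subset $T$ fits at least as well as $S$, which means that
$$\|f_T\|^2+2\langle\mathbf n,f_T\rangle\le\|P_T\mathbf n\|^2-\|P_S\mathbf n\|^2 .$$
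Hence $\|f_T\|^2\le C(\sqrt{ku_T}+u_T)$. Separating the signal and noise parts of the fit, and using $G_T\succeq I/2$, we obtain
$$\|\hat s_T-s_0\|^2\le\frac{2\|f_T\|^2}{\lambda(T)}+4\|P_T\mathbf n\|^2\le C\Big(\frac{\sqrt{kL}+L}\Delta+k\sqrt{\frac L\Delta}+kL\Big).$$
When $L\le k$ and $\Delta\le1/k$, each term is at most $\sqrt{kL}/\Delta$. ■

### 6. A LOWER BOUND FOR CONVEX PENALTIES

Call a penalty *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Lemma 6:** Let $\hat s$ be efficient for a symmetric convex penalty, and put $\rho=A^T(x-A\hat s)$. Then $\rho_i\hat s_i\ge0$ for all $i$, and $|\hat s_i|>|\hat s_j|$ implies $|\rho_i|\ge|\rho_j|$.

*Proof:* The set $\{R\le R(\hat s)\}$ is convex, so $\langle\rho,s-\hat s\rangle\le0$ on it. It contains all signed permutations of $\hat s$. A sign change gives the first claim, and a signed transposition gives the second. ■

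**Theorem 3:** There is an absolute constant $C$ such that the following holds for $k\ge2$, $0<\Delta\le1/40$ and $m\ge(k/\Delta)^C$. There are a dictionary of coherence $M$ and a $k$-sparse $s_0$ for which, with probability at least 0.9, every vector $\hat s$ that is efficient for any symmetric convex penalty satisfies
$$\|\hat s-s_0\|^2\ge\frac{\sigma_n^2\,k\log m}{100\,\Delta^2}.$$

*Proof:* Put $q=kM$ and $p=\beta-q$. Then $p-q=\Delta$, $1/2<p\le1$ and $q/p\ge1/2$. Take $k$ atoms, indexed by $S$, with Gram matrix $\beta I-MJ$. Their mean $u$ satisfies $\langle a_i,u\rangle=\|u\|^2=p/k$.

Complete the core with $\lfloor m/2\rfloor-k$ *decoys*
$$a_j=\frac qp\,u+\kappa e_j,\qquad\kappa^2=1-\frac{Mq}p\in[2/3,1],$$
where the $e_j$ are orthonormal and orthogonal to the first $k$ atoms. A decoy has unit norm, inner product $M$ with each atom of $S$, and inner product $Mq/p$ with each other decoy.

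Let $\tau=\sqrt{\log m}$ and $\theta=\sqrt k\,\tau/(10\Delta)$. Let $s_0$ equal $3\theta$ on $S$ and zero elsewhere, and put $g_j=\langle e_j,\mathbf n\rangle$.

For large $C$, with probability at least 0.9, the variable $\langle u,\mathbf n\rangle$ and all $g_j$ have modulus at most $2\tau$, and at least $m^{2/5}$ decoys have $g_j\ge\tau$. The last assertion holds because the $g_j$ are independent and $P(g_j\ge\tau)\ge c/\sqrt{m\log m}$.

Suppose $h=\hat s-s_0$ has $\|h\|\le\theta$. Then $\hat s_i>|\hat s_j|$ for every $i\in S$ and every decoy $j$. By Lemma 6, the mean $\bar\rho$ of $\rho$ over $S$ satisfies $\bar\rho\ge|\rho_j|$. Direct calculation gives
$$\bar\rho=\langle u,\mathbf n\rangle-\frac pk\sum_{i\in S}h_i-M\sum_{\text{decoys}}\hat s_j,\qquad\rho_j=\frac qp\,\bar\rho+\kappa g_j-\kappa^2\hat s_j. \tag{6}$$
If some decoy has $\hat s_j<0$, then $\rho_j\le0$, and the second identity gives $\bar\rho\le4\tau$. Otherwise the first gives $\bar\rho\le2\tau+\theta/\sqrt k$. In both cases $\Delta\bar\rho\le\tau/5$.

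Now take a decoy with $g_j\ge\tau$. From $\rho_j\le\bar\rho$ and (6),
$$\kappa^2\hat s_j\ge\kappa g_j-\Delta\bar\rho/p\ge0.8\tau-0.4\tau .$$
There are at least $m^{2/5}$ such decoys, so $\|h\|^2\ge0.16\,m^{2/5}\tau^2>\theta^2$ for large $C$. This is a contradiction. ■

**Remark.** The standard argument of [17] shows that the Lasso attains this order on every dictionary of coherence at most $M$. Minimize $\frac12\|x-As\|^2+\lambda\|s\|_1$ over vectors supported on $S$, with $\lambda=2\tau/\Delta$. The error is $G_S^{-1}(A_S^T\mathbf n-\lambda z)$ for some $z$ with $\|z\|_\infty\le1$, and $\|G_S^{-1}\|_{\infty\to\infty}\le1/p$.

With probability at least $1-1/m$, we have $\|A_S^T\mathbf n\|_\infty<2\tau$ and $|\langle a_j,(I-P_S)\mathbf n\rangle|<2\tau$ for all $j\notin S$. The residual correlations off $S$ are then below $2\tau+\lambda q/p\le\lambda$. So the restricted minimizer solves the full problem, and its error is at most $8\sqrt k\,\tau/\Delta$.

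### 7. CONCLUSIONS

In white noise, the factor $1/\Delta$ in the squared stability bound of [1] can be reduced to an additive term, and for $m\ge4k^2$ that term is necessary. At $M=1/(2k)$, for large $k$ and $k^C\le m\le e^{ck}$, our upper and lower bounds match as follows.

| Decoder | Order of worst-case squared error, divided by $\sigma_n^2$ |
|---|---|
| Best possible (in mean) | $k\log m$ |
| Smoothed $\ell^0$, optimally tuned, including $\sigma\to0$ (confidence 0.9) | $k^{3/2}\sqrt{\log m}$ |
| Best symmetric convex penalty (confidence 0.9) | $k^3\log m$ |

In this regime, the advantage over basis pursuit suggested in [1] is real for the exact maximizer, yet no tuning makes that maximizer minimax. Like the theorem of [1], Theorem 2 concerns exact optimizers and makes no claim about the gradient iterations used in practice. Whether a polynomial-time decoder attains the rate of Theorem 1 remains open.
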